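# Symmetrization under arbitrary dependence: the optimal factor is ln ln *p*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a symmetrization inequality for arbitrarily dependent random vectors in $\mathbb R^p$ that has no remainder term and needs no mixing condition. The data are written as functions of independent innovations, and the multipliers act on the coupled differences that define physical dependence. With Rademacher multipliers the inequality holds for every non-decreasing convex function of the maximum norm, up to a factor of order $\ln\ln p$, and this order is optimal. The same is true for the spectral norm of $p\times p$ matrices, whereas the worst norm on $\mathbb R^p$ costs $\ln p$. More generally, we find the optimal factor, up to absolute constants, for every symmetric multiplier law, dimension and memory length. An integral test identifies the multipliers for which the factor is bounded. No sub-exponential law passes it, but some laws with all moments do. Applications include a remainder-free Nemirovski inequality and a contraction bound under physical dependence.

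## 1 Introduction

Let $x_1,\dots,x_n$ be integrable random vectors in $\mathbb R^p$, with $p$ unrestricted, and write $x_t=g_t(\xi)$ for independent innovations $\xi=\{\xi_s\}_{s\in\mathbb Z}$. This is the framework of physical dependence (Wu, 2005). It excludes nothing, since every joint law can be generated in this way (Rosenblatt, 1952). Let $\xi'$ be an independent copy of $\xi$, and let $x_t^{(s)}$ be the value of $x_t$ when $\xi_s$ alone is replaced by $\xi_s'$. Define

$$S_n:=\sum_{t=1}^n(x_t-\mathbb Ex_t),\qquad \Delta_s:=\sum_{t=1}^n\big(x_t-x_t^{(s)}\big).$$

Thus $\Delta_s$ is the cumulative response of the sample to the shock at time $s$. For independent Rademacher signs $\varepsilon_s$ and every non-decreasing convex $\psi$ we prove

$$\mathbb E\psi\Big(\max_i\Big|\frac1n\sum_{t=1}^n(x_{i,t}-\mathbb Ex_{i,t})\Big|\Big)\le\mathbb E\psi\Big(\big[54+2\ln(1+\ln p)\big]\max_i\Big|\frac1n\sum_s\varepsilon_s\Delta_{i,s}\Big|\Big).\tag{1.1}$$

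The order $\ln\ln p$ cannot be improved. If $x_t=g_t(\xi_t)$, then $\Delta_t$ is the difference between $x_t$ and an independent copy, and the sum on the right is the classical one (van der Vaart and Wellner, 1996, Section 2.3).

Our starting point is Hill (2025), who seeks symmetrization for arbitrary dependence, general convex $\psi$ and general multipliers. He attaches block-wise constant multipliers to the observations. The cost is a remainder that involves Gaussian approximation errors, which he controls under weak dependence and growth conditions on $p$. Sharpness is left open. With observations on the right side, some such cost is unavoidable: if $x_t=x_1$ for all $t$, the left side does not shrink with $n$, while the multiplier average vanishes as the number of blocks grows. Using $\Delta_s$ removes the remainder and keeps the feature that makes symmetrization useful. Conditionally on $(\xi,\xi')$, the right side of (1.1) is an ordinary Rademacher process, open to contraction, chaining and Khintchine inequalities.

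We also determine how the factor depends on the multiplier. Suppose each $x_t$ involves at most $m\le\infty$ innovations. Let the multipliers be i.i.d. copies of a symmetric $\eta$ with $\mathbb E|\eta|=1$, and let $\Lambda(u)$ be the contribution to $\mathbb E|\eta|$ of the largest fraction $u$ of the values of $|\eta|$. The optimal factor is, up to absolute constants,

$$1+\int_{1/\nu}^1\frac{du}{\Lambda(u)}.\tag{1.2}$$

Here $\nu=m\wedge(1+\ln p)$ for the maximum and spectral norms, and $\nu=m\wedge p$ for the worst norm on $\mathbb R^p$.

The closest earlier work is in Banach space theory. For $N$ binary innovations and $\psi(x)=x^q$, an inequality of the form (1.1) is known as Pisier's inequality. Pisier (1986) proved it for every norm with a factor of order $\ln N$, and Talagrand (1993) showed that this order is attained by the maximum norm with $p=2^N$. Eskenazis and Ivanisvili (2020) replaced $N$ by the polynomial degree. Factors free of $N$ were obtained by Naor and Schechtman (2002) for UMD spaces, and by Ivanisvili, van Handel and Volberg (2020) for all spaces of finite cotype. For the maximum norm on $\mathbb R^p$, Proposition 4.2 of the latter paper gives order $(\ln p)^{3/2}$ for fixed $q$, and order $\ln p$ at the most favorable $q$. Inequality (1.1) is exponentially better, and it meets the lower bound supplied by Talagrand's example. A second line of work bounds $S_n$ by the squares of the $\Delta_s$ (Efron and Stein, 1981; Boucheron et al., 2005; Paulin et al., 2016). We return to it in Section 3.

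The proof interpolates between $S_n$ and zero by resampling a growing fraction $\theta$ of the innovations. An identity of Ivanisvili et al. (2020) prices each value of $\theta$ and produces the integrand in (1.2). The main new step shows that all $\theta$ below $1/\ln p$ together cost only a constant. The reason is that the maximizing coordinate, or eigenvector, carries at most $\ln(2p)$ units of information about the innovations.

Section 2 proves the inequality, first for binary innovations and then in general, and states its optimality. Section 3 gives applications. The appendix holds the remaining proofs.

Throughout, $(\mathbb B,\|\cdot\|)$ is a finite dimensional real normed space. The symbol $\mathbb B_p$ stands for either $\mathbb R^p$ with the maximum norm or the $p\times p$ matrices with the spectral norm. The first embeds in the second as the diagonal. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $\mathcal L_q$-norm. The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$.

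## 2 Symmetrization

Let $\Psi$ be the class of non-decreasing convex $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. For an integrable $U\ge0$ and $a\in(0,1]$, put

$$M_a(U):=\sup\{\mathbb E[bU]:\ 0\le b\le1,\ \mathbb Eb\le a\},$$

where $b$ ranges over random variables. This is the integral over $(0,a)$ of the non-increasing quantile function of $U$. By the Hardy–Littlewood–Pólya theorem,

$$M_a(U)\le M_a(V)\ \text{ for all }a\quad\Longleftrightarrow\quad\mathbb E\psi(U)\le\mathbb E\psi(V)\ \text{ for all }\psi\in\Psi.\tag{2.1}$$

For a random vector $Y$ write $\|Y\|_{(a)}:=M_a(\|Y\|)$. This norm depends only on the law of $Y$, does not increase under conditional expectation, and is at least $a\,\mathbb E\|Y\|$.

The multipliers $\eta_s$ are i.i.d. copies of a symmetric $\eta$ with $\mathbb E|\eta|=1$, independent of everything else. Let $Q$ be the non-increasing quantile function of $|\eta|$. We may take $\eta_s=\varepsilon_sQ(W_s)$, with $W_s$ uniform on $(0,1)$ and independent of the sign. Define

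$$\Lambda(u):=\int_0^uQ(v)\,dv,\qquad \mathcal I(\nu):=\int_{1/\nu}^1\frac{du}{\Lambda(u)},\qquad 1\le\nu\le\infty.$$

The function $\Lambda$ is concave with $\Lambda(0)=0$ and $\Lambda(1)=1$. Hence $u/\Lambda(u)$ is non-decreasing and at most one, which gives

$$\mathcal I(\nu)\le\ln\nu,\qquad \mathcal I(\nu\nu')\le\mathcal I(\nu)+\mathcal I(\nu').\tag{2.2}$$

### 2.1 Dependence: binary innovations

Let $X$ be uniform on $\{0,1\}^N$, let $\oplus$ be addition modulo two, and let $1_j$ be the $j$th unit vector. We identify $f:\{0,1\}^N\to\mathbb B$ with the random vector $f(X)$, and set

$$d_jf(y):=f(y)-f(y\oplus1_j),\qquad Z_\eta(f):=\sum_{j=1}^N\eta_j\,d_jf(X).$$

Conditioning on $X$ and the signs shows that $\|Z_\varepsilon(f)\|_{(a)}\le\|Z_\eta(f)\|_{(a)}$.

Let $B$ have independent Bernoulli$(\theta)$ coordinates, and define the noise operator $T_\theta f(x):=\mathbb Ef(x\oplus B)$. Then $T_0f=f$ and $T_{1/2}f=\mathbb Ef$. We split $f-\mathbb Ef$ at a small noise level. The smoothed part is handled by the method of Ivanisvili et al. (2020).

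**Lemma 2.1.** *For every norm, every $1\le\nu\le\infty$ with $\mathcal I(\nu)<\infty$, and every $a$,*
$$\|T_{1/(2\nu)}f-\mathbb Ef\|_{(a)}\le\mathcal I(\nu)\,\|Z_\eta(f)\|_{(a)}.$$

The dimension enters through the other part. For a family $\{v_j\}$ in $\mathbb B_p$, define the square function

$$\mathcal V(\{v_j\}):=\max\Big\{\Big\|\sum_jv_jv_j^{\top}\Big\|,\Big\|\sum_jv_j^{\top}v_j\Big\|\Big\}^{1/2}.$$

Vectors are read as diagonal matrices, so for them $\mathcal V(\{v_j\})=\max_i(\sum_jv_{i,j}^2)^{1/2}$.

**Lemma 2.2.** *If $\mathbb B=\mathbb B_p$ and $0<\delta\le1/2$, then*
$$\mathbb E\|f-T_\delta f\|\le4\sqrt{\delta\ln(2p)}\;\mathbb E\mathcal V(\{d_jf(X)\})\le7\sqrt{\delta\ln(2p)}\;\mathbb E\|Z_\varepsilon(f)\|.$$

This is only a first moment bound. The next lemma upgrades it to all of $\Psi$ at no cost in the dimension.

**Lemma 2.3.** *For any norm, let $z(y)$ be a linear functional of norm at most one with $\langle z(y),f(y)\rangle=\|f(y)\|$. Then for every $a$,*
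$$\|f\|_{(a)}\le a\,\mathbb E\|f\|+11\,M_a\big(|\langle z(X),Z_\varepsilon(f)\rangle|\big)\le a\,\mathbb E\|f\|+11\,\|Z_\varepsilon(f)\|_{(a)}.$$

**Proposition 2.4 (Symmetrization: binary innovations).** *The bound $\|f-\mathbb Ef\|_{(a)}\le K\|Z_\eta(f)\|_{(a)}$ holds for all $a$ in each of the following cases.*

*a. $\mathbb B=\mathbb B_p$ and $K=27+\mathcal I(1+\ln p)$.*

*b. $f$ is a sum of functions of at most $m$ bits each, and $K=2+4\mathcal I(m)$.*

*c. $K=\mathcal I(\infty)<\infty$.*

*Proof.* (a) Take $\nu=1+\ln p$ and $\delta=1/(2\nu)$, so that $\delta\ln(2p)\le1/2$. Since $d_j$ commutes with $T_\delta$, we have $\|Z_\varepsilon(f-T_\delta f)\|_{(a)}\le2\|Z_\varepsilon(f)\|_{(a)}$. Apply Lemma 2.3 to $f-T_\delta f$, and then Lemma 2.2:
$$\|f-T_\delta f\|_{(a)}\le5a\,\mathbb E\|Z_\varepsilon(f)\|+22\|Z_\varepsilon(f)\|_{(a)}\le27\|Z_\eta(f)\|_{(a)}.$$
Now add the bound of Lemma 2.1.

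(b) The map $\theta\mapsto T_\theta f-\mathbb Ef$ is a polynomial of degree at most $m$, whose $\|\cdot\|_{(a)}$-norm on $[0,1]$ is at most $\|f-\mathbb Ef\|_{(a)}$. Markov's inequality for polynomials of degree $m$ states that $\sup_{[0,1]}|P'|\le2m^2\sup_{[0,1]}|P|$, and it extends to normed spaces by duality. For $\delta=1/(4m^2)$ it gives $\|f-T_\delta f\|_{(a)}\le\frac12\|f-\mathbb Ef\|_{(a)}$. Lemma 2.1 then yields the factor $2\mathcal I(2m^2)$, which is at most $2+4\mathcal I(m)$ by (2.2).

(c) This is Lemma 2.1 with $\nu=\infty$. ∎

### 2.2 Dependence: general innovations

Now let $x_t=g_t(\xi)$ be integrable and $\mathbb B$-valued, with arbitrary independent innovations. We say that the *memory is at most $m$* if each $x_t$ is a function of at most $m$ innovations. The value $m=\infty$ imposes no condition. The inequality of interest is

$$\mathbb E\psi(\|S_n\|)\le\mathbb E\psi\Big(K\Big\|\sum_s\eta_s\Delta_s\Big\|\Big)\qquad\text{for all }\psi\in\Psi.\tag{2.3}$$

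When infinitely many innovations matter, the right side means the limit as $L\to\infty$ of the same expression summed over $|s|\le L$. That expression is non-decreasing in $L$ by Jensen's inequality.

We pass to the binary case by a standard conditioning device (see, e.g., Baslingker and Virág, 2026). First suppose $S_n=F(\xi_1,\dots,\xi_N)$. Put $\xi^0:=\xi$, $\xi^1:=\xi'$ and

$$f(y):=F(\xi_1^{y_1},\dots,\xi_N^{y_N}),\qquad y\in\{0,1\}^N.\tag{2.4}$$

Exchanging $\xi_j$ and $\xi_j'$ for any set of indices preserves the law of $(\xi,\xi')$. So, for $X$ independent of $(\xi,\xi')$, the family $\{d_jf(X)\}$ has the law of $\{\Delta_j\}$. Likewise $f(X)-f(X\oplus\mathbf 1)$ has the law of $F(\xi)-F(\xi')$, where $\mathbf 1=(1,\dots,1)$. Since $\mathbb EF(\xi')=0$, Jensen's inequality gives

$$\mathbb E\psi(\|S_n\|)\le\mathbb E\psi\big(\|f(X)-f(X\oplus\mathbf 1)\|\big)\le\mathbb E\psi\big(2\|f(X)-\mathbb E_Xf\|\big).\tag{2.5}$$

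Proposition 2.4 and (2.1), applied conditionally on $(\xi,\xi')$, now yield (2.3) with twice the binary factor.

In general, apply this to $\mathbb E[x_t\mid\xi_s,|s|\le L]$, which does not increase the memory. The corresponding differences are $\mathbb E[\Delta_s\mid\xi_r,\xi_r',|r|\le L]$, so Jensen's inequality bounds the right side by that of (2.3). On the left, let $L\to\infty$ and use martingale convergence and Fatou's lemma. We have proved the following.

**Theorem 2.5 (Symmetrization: arbitrary dependence).** *Inequality (2.3) holds in each of the following cases.*

*a. $\mathbb B=\mathbb B_p$ and $K=54+2\mathcal I(1+\ln p)$.*

*b. The norm is arbitrary, the memory is at most $m<\infty$, and $K=4+8\mathcal I(m)$.*

*c. The norm is arbitrary and $K=2\mathcal I(\infty)<\infty$.*

For Rademacher multipliers $\mathcal I(\nu)=\ln\nu$, and (a) is (1.1). To state optimality, let $\mathcal K(\eta,m,\mathbb B)$ be the infimum of the $K$ for which (2.3) holds for all $n$, all innovation laws and all $g_t$ of memory at most $m$.

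**Theorem 2.6 (The optimal factor).** *Uniformly in the law of $\eta$, in $1\le m\le\infty$ and in $p\ge1$:*

*a. $\mathcal K(\eta,m,\mathbb B_p)\asymp1+\mathcal I\big(m\wedge(1+\ln p)\big)$.*

*b. $\sup_{\dim\mathbb B=p}\mathcal K(\eta,m,\mathbb B)\asymp1+\mathcal I(m\wedge p)$.*

*The lower bounds already hold for $\psi(x)=x$ and martingale differences driven by fair bits. In particular, the factor is bounded over all $m$ and $p$ if and only if $\int_0^1du/\Lambda(u)<\infty$.*

**Example.** Take $m=\infty$, let $\mathcal E$ be standard exponential, and write $\ell=\ln(1/u)$. As $p\to\infty$, the optimal factor has the following order.

| Multiplier | $\Lambda(u)$ | Maximum or spectral norm | Worst norm on $\mathbb R^p$ |
|---|---|---|---|
| Rademacher | $u$ | $\ln\ln p$ | $\ln p$ |
| Gaussian | $\asymp u\sqrt{1+\ell}$ | $\sqrt{\ln\ln p}$ | $\sqrt{\ln p}$ |
| $\varepsilon\mathcal E$ | $u(1+\ell)$ | $\ln\ln\ln p$ | $\ln\ln p$ |
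| $\varepsilon\mathcal E^2/2$ | $u(1+\ell+\ell^2/2)$ | $1$ | $1$ |

In the last row $\mathcal I(\infty)=\int_0^\infty(1+\ell+\ell^2/2)^{-1}d\ell=\pi/2$. This multiplier has all moments, has variance $6$, and satisfies (2.3) with $K=\pi$ for every norm and every dependence structure. For a sub-exponential multiplier $\Lambda(u)=O(u(1+\ell))$, so the factor is unbounded.

**Remark 2.1 (Desymmetrization).** For finite memory the inequality can be reversed:
$$\mathbb E\psi\Big(\Big\|\sum_s\varepsilon_s\Delta_s\Big\|\Big)\le\mathbb E\psi(4m^2\|S_n\|).$$
To see this, take $f$ from (2.4) and apply noise only to the bits in a set $A$. The derivative at $\theta=0$ is $-\sum_{j\in A}d_jf$, so Markov's inequality gives $\|\sum_{j\in A}d_jf\|_{(a)}\le2m^2\|f\|_{(a)}$. For fixed signs, use this with $A=\{j:\varepsilon_j=1\}$ and with its complement. Then apply (2.1) and integrate.

**Remark 2.2.** Since $K$ does not depend on $\psi$, Theorem 2.5 holds in every Orlicz norm. By monotone convergence, parts (b) and (c) extend to suprema over countable classes of functions.

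**Remark 2.3.** Theorem 2.5.c is a short consequence of the identity of Ivanisvili et al. (2020). For Rademacher multipliers and power functions, Theorem 2.5.b is essentially the low degree bound of Eskenazis and Ivanisvili (2020), and the lower bound in Theorem 2.6.a is due to Talagrand (1993). The principal contributions here are Theorem 2.5.a, the matching lower bound for every multiplier law, and the construction in polynomial dimension behind Theorem 2.6.b.

## 3 Application: maximal moment inequalities

If the goal is a bound by the square function, even the factor $\ln\ln p$ disappears.

**Theorem 3.1.** *Let $x_t=g_t(\xi)$ be integrable with values in $\mathbb B_p$. For every $q\ge1$,*
$$\big(\mathbb E\|S_n\|^q\big)^{1/q}\le\big(6\sqrt{\ln(2p)}+22\sqrt q\big)\,\big\|\mathcal V(\{\Delta_s\})\big\|_q.$$

Call the sequence *causal* if $x_t$ depends only on $\{\xi_s\}_{s\le t}$. In that case $\Delta_s$ is the sum of $x_{s+k}-x_{s+k}^{(s)}$ over the lags $k\ge0$ with $1\le s+k\le n$. The triangle inequality for $\mathcal V$ gives the next result.

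**Corollary 3.2.** *For a causal integrable sequence in $\mathbb R^p$ and $q\ge1$,*
$$\Big\|\max_i\Big|\frac1n\sum_{t=1}^n(x_{i,t}-\mathbb Ex_{i,t})\Big|\Big\|_q\le\frac{6\sqrt{\ln(2p)}+22\sqrt q}{\sqrt n}\sum_{k\ge0}\Big\|\max_i\Big(\frac1n\sum_{t=1}^n\big(x_{i,t}-x_{i,t}^{(t-k)}\big)^2\Big)^{1/2}\Big\|_q.$$

**Remark 3.1.** When $x_t=g_t(\xi_t)$ only the term $k=0$ survives. For fixed $q$ we then recover, up to constants, the inequality of Nemirovski (2000) in the form given by Bühlmann and van de Geer (2011, Chapter 14). Hill (2025) bounds the same moment by observed block sums plus two remainders, and needs moments of order greater than $q$. The inequalities of Boucheron et al. (2005) and Paulin et al. (2016) reach the factor $\sqrt{\ln p}$ through moments of order $\ln p$ of a variance proxy. Theorem 3.1 has the same exponent on both sides, down to $q=1$.

Symmetrization can also exploit dependence across coordinates, which a square function ignores. We illustrate this with the basic empirical process bound for $\ell_1$-constrained estimation, where the index set is infinite.

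**Corollary 3.3.** *Let $z_t\in[-1,1]^p$ be causal, and put $\omega(k):=\max_t\|\max_i|z_{i,t}-z_{i,t}^{(t-k)}|\|_2$. Let $\rho:\mathbb R\to\mathbb R$ satisfy $|\rho'|\le1$ and $|\rho''|\le1$. For $R>0$ and $\Theta:=\{\beta:\sum_i|\beta_i|\le R\}$,*
$$\mathbb E\sup_{\beta\in\Theta}\Big|\frac1n\sum_{t=1}^n\big[\rho(\beta^\top z_t)-\mathbb E\rho(\beta^\top z_t)\big]\Big|\le CR(1+R)\sqrt{\frac{\ln(2p)}n}\sum_{k\ge0}\omega(k).$$

For fixed $R$, summable physical dependence therefore preserves the rate $\sqrt{\ln(2p)/n}$ of independent sampling. Neither stationarity nor a growth condition on $p$ is needed.

## 4 Conclusion

Symmetrization survives arbitrary dependence, without remainder, once the multipliers are attached to the innovations. Its worst case cost is the integral (1.2), which shows how a heavier multiplier tail offsets dimension and memory. The bound depends on the chosen representation $x_t=g_t(\xi)$ and cannot in general be computed from one observed path, so it is a tool for proofs and is not a bootstrap. We have not optimized the absolute constants, and smaller factors may hold within particular model classes.

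## A Appendix: omitted proofs

For $0<\theta\le1/2$ let $U_\theta f:=-\partial_\theta T_\theta f$. Differentiating the law of $B$ gives

$$U_\theta f(x)=\sum_j\mathbb E[d_jf(x\oplus B)\mid B_j=0]=\frac1{2\theta(1-\theta)}\,\mathbb E\sum_j(\theta-B_j)\,d_jf(x\oplus B).\tag{A.1}$$

The second equality holds because $d_jf$ changes sign when bit $j$ is flipped. It is the identity of Ivanisvili et al. (2020).

We also need a dual form. For $g:\{0,1\}^N\to\mathbb B^*$ and $k\in\{0,1\}$, set
$$h(y):=\mathbb Eg(y\oplus B),\qquad h_j^k(y):=\mathbb E[g(y\oplus B)\mid B_j=k].$$
Then $h=(1-\theta)h_j^0+\theta h_j^1$, and flipping bit $j$ of $y$ exchanges $h_j^0$ and $h_j^1$. The vector $Y:=X\oplus B$ is uniform and independent of $B$. Hence (A.1) yields

$$\mathbb E\langle g,U_\theta f\rangle=\sum_j\mathbb E\langle h_j^0,d_jf\rangle=\frac12\sum_j\mathbb E\langle h_j^0-h_j^1,d_jf\rangle.\tag{A.2}$$

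Finally, for Euclidean vectors $v_j$ we have $\mathbb E|\sum_j\varepsilon_jv_j|^4\le3(\sum_j|v_j|^2)^2$. By Hölder's inequality,

$$\Big(\sum_j|v_j|^2\Big)^{1/2}\le\sqrt3\,\mathbb E\Big|\sum_j\varepsilon_jv_j\Big|.\tag{A.3}$$

**Proof of Lemma 2.1.** Put $u=2\theta(1-\theta)\ge\theta$, and let $B'$ be an independent copy of $B$. By (A.1), $U_\theta f(X)$ is the conditional expectation given $X$ of $u^{-1}\sum_j(B_j'-B_j)d_jf(Y)$. The variables $B_j'-B_j$ are i.i.d., independent of $Y$, and distributed as $\zeta_j:=\varepsilon_j1\{W_j\le u\}$. Moreover $\mathbb E[\eta_j\mid\zeta_j]=\zeta_j\Lambda(u)/u$. Therefore
$$\|U_\theta f\|_{(a)}\le\frac1u\Big\|\sum_j\zeta_jd_jf(X)\Big\|_{(a)}\le\frac{\|Z_\eta(f)\|_{(a)}}{\Lambda(u)}\le\frac{\|Z_\eta(f)\|_{(a)}}{\Lambda(\theta)}.$$
Integrate over $1/(2\nu)<\theta\le1/2$ and use $\Lambda(2\theta)\le2\Lambda(\theta)$. ∎

**Proof of Lemma 2.2.** Replace $f$ by its dilation $\begin{pmatrix}0&f\\f^\top&0\end{pmatrix}$, a symmetric matrix of order $2p$. Norms and square functions are unchanged. The norm of $U_\theta f(x)$ is now its largest eigenvalue, and $\mathcal V^2=\|\sum_j(d_jf)^2\|$.

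Let $g(x)$ be the orthogonal projection onto a top eigenvector of $U_\theta f(x)$, and use the trace pairing in (A.2). Then $\mathbb E\|U_\theta f\|=\mathbb E\langle g,U_\theta f\rangle$. The matrices $h$ and $h_j^k$ are density matrices, that is, positive semidefinite with trace one. With $\|\cdot\|_F$ the Frobenius norm, put
$$H_j:=\big\|(h_j^0)^{1/2}-(h_j^1)^{1/2}\big\|_F.$$

*Step 1: an information bound.* We show that at every $y$,
$$\sum_jH_j(y)^2\le\frac{\ln(2p)}{\theta(1-\theta)}.\tag{A.4}$$
The entropy argument is of the kind used by Holevo (1973) and Nayak (1999) to limit the information stored in a quantum state.

For density matrices of order $2p$ let $\mathrm{Ent}(\sigma):=-\operatorname{tr}\sigma\ln\sigma\in[0,\ln(2p)]$ and $D(\sigma\|\tau):=\operatorname{tr}\sigma(\ln\sigma-\ln\tau)$. The relative entropy $D$ is jointly convex in $(\sigma,\tau)$ (Lindblad, 1974). It also satisfies
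$$D(\sigma\|\tau)\ge\|\sigma^{1/2}-\tau^{1/2}\|_F^2.\tag{A.5}$$
Indeed, let $(\lambda_i,u_i)$ and $(\mu_k,v_k)$ be the eigenpairs of $\sigma$ and $\tau$. Consider the probability vectors $P_{ik}=\lambda_i\langle u_i,v_k\rangle^2$ and $P'_{ik}=\mu_k\langle u_i,v_k\rangle^2$. Then (A.5) is the classical inequality $\sum P\ln(P/P')\ge2-2\sum\sqrt{PP'}$.

For $\bar\sigma=(1-\theta)\sigma^0+\theta\sigma^1$, define
$$\chi(\sigma^0,\sigma^1):=\mathrm{Ent}(\bar\sigma)-(1-\theta)\mathrm{Ent}(\sigma^0)-\theta\,\mathrm{Ent}(\sigma^1)=(1-\theta)D(\sigma^0\|\bar\sigma)+\theta D(\sigma^1\|\bar\sigma).$$
This function is jointly convex. In any Euclidean space $(1-\theta)|u-w|^2+\theta|v-w|^2\ge\theta(1-\theta)|u-v|^2$. Together with (A.5), this gives $\chi(h_j^0,h_j^1)\ge\theta(1-\theta)H_j^2$.

Fix $y$. Let $\sigma_j:=\mathbb E[g(y\oplus B)\mid B_1,\dots,B_j]$, and let $\sigma_j^k$ be its value when $B_j$ is set to $k$. Averaging $\sigma_j^k$ over $B_1,\dots,B_{j-1}$ gives $h_j^k(y)$. By Jensen's inequality,
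$$\mathbb E\,\mathrm{Ent}(\sigma_{j-1})-\mathbb E\,\mathrm{Ent}(\sigma_j)=\mathbb E\chi(\sigma_j^0,\sigma_j^1)\ge\chi(h_j^0,h_j^1)\ge\theta(1-\theta)H_j^2.$$
The sum over $j$ of the left side telescopes to at most $\ln(2p)$. This proves (A.4).

*Step 2: the first moment.* We have $\sigma-\tau=(\sigma^{1/2}-\tau^{1/2})\sigma^{1/2}+\tau^{1/2}(\sigma^{1/2}-\tau^{1/2})$. So for symmetric $v$,
$$|\operatorname{tr}(\sigma-\tau)v|\le\|\sigma^{1/2}-\tau^{1/2}\|_F\big[(\operatorname{tr}\sigma v^2)^{1/2}+(\operatorname{tr}\tau v^2)^{1/2}\big].$$
Insert this in (A.2). Flipping bit $j$ fixes $H_j$ and $(d_jf)^2$, so the two resulting terms have equal expectations. Also $h_j^0\le h/(1-\theta)$ in the semidefinite order. By the Cauchy–Schwarz inequality and (A.4),
$$\begin{aligned}\mathbb E\|U_\theta f\|&\le\sum_j\mathbb E\Big[H_j\big(\operatorname{tr}h_j^0(d_jf)^2\big)^{1/2}\Big]\\&\le\frac1{1-\theta}\sqrt{\frac{\ln(2p)}\theta}\;\mathbb E\Big(\operatorname{tr}h\sum_j(d_jf)^2\Big)^{1/2}\le2\sqrt{\frac{\ln(2p)}\theta}\;\mathbb E\mathcal V.\end{aligned}$$
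Integration over $(0,\delta)$ proves the first claim.

For the second, apply (A.3) to $v_j=d_jf(y)w$, where $w$ is a unit top eigenvector of $\sum_j(d_jf(y))^2$. This gives $\mathcal V\le\sqrt3\,\mathbb E_\varepsilon\|\sum_j\varepsilon_jd_jf(y)\|$, and $4\sqrt3<7$. ∎

**Proof of Lemma 2.3.** Step 1 is an integrated lower tail bound for Rademacher sums, in the spirit of Montgomery-Smith (1990). Step 2 is a one-sided, biased form of the level-one inequality (Talagrand, 1996). See Eldan and Gross (2022) for the use of such inequalities along a noise process.

*Step 1.* Let $v\in\mathbb R^N$, $R=\sum_j\varepsilon_jv_j$ and $\alpha\in(0,1]$. We claim that
$$\alpha\langle w,v\rangle\le\tfrac32M_\alpha(|R|)\quad\text{whenever }w\in[0,1]^N\text{ and }|w|^2\le\tfrac13\ln(1/\alpha).\tag{A.6}$$
Put $L=\prod_j(1+w_j\varepsilon_j)\ge0$. Then $\mathbb EL=1$, $\mathbb E[LR]=\langle w,v\rangle$, and
$$\mathbb EL^4=\prod_j(1+6w_j^2+w_j^4)\le e^{6|w|^2}\le\alpha^{-2}.$$
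We have $\alpha L\le\min\{\alpha L,1\}+(\alpha L)^2/4$, and the first term is an admissible weight in $M_\alpha$. By the Cauchy–Schwarz inequality,
$$\alpha\langle w,v\rangle\le M_\alpha(|R|)+\alpha|v|/4.$$
By (A.3), $\alpha|v|\le\sqrt3\,M_\alpha(|R|)$, and (A.6) follows.

*Step 2.* Let $b:\{0,1\}^N\to[0,1]$ satisfy $0<\mathbb Eb\le a$. Form $h$ and $h_j^k$ from $g=b$, so that $0<h\le1$. Fix $y$ and set $w_j:=(1-h_j^1(y)/h(y))_+\in[0,1]$.

Reweight the law of $B$ by the density $b(y\oplus B)/h(y)$, which is at most $1/h(y)$. Under the new law $B_j$ has mean $\theta h_j^1/h$, so $\sum_jw_j(\theta-B_j)$ has mean $\theta|w|^2$. Under the original law,
$$\mathbb Ee^{w_j(\theta-B_j)}\le\exp\{\theta(w_j+e^{-w_j}-1)\}\le e^{\theta w_j^2/2}.$$
Jensen's inequality therefore gives $\theta|w|^2\le\ln(1/h(y))+\theta|w|^2/2$, that is,
$$|w|^2\le(2/\theta)\ln(1/h(y)).\tag{A.7}$$

*Step 3.* Put $u(y):=\|f(y)\|$, $v_j(y):=(d_ju(y))_+$ and $R_y:=\sum_j\varepsilon_jv_j(y)$. Note that $(h_j^0-h_j^1)_+=hw_j/(1-\theta)$. By (A.2) and the symmetry under flipping bit $j$,
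$$\mathbb E[b\,U_\theta u]=\sum_j\mathbb E\big[(h_j^0-h_j^1)_+\,d_ju\big]\le2\,\mathbb E\big[h\,\langle w,v\rangle\big].$$
By (A.7), at each $y$ we may apply (A.6) with $\alpha=h(y)$ and the vector $\sqrt{\theta/6}\,w$. This bounds $h(y)\langle w,v\rangle$ by $\frac32\sqrt{6/\theta}\,M_{h(y)}(|R_y|)$. The optimal weights for the different $y$ combine into one function of $(X,\varepsilon)$, with values in $[0,1]$ and mean at most $\mathbb Eh=\mathbb Eb\le a$. Consequently
$$\mathbb E[b\,U_\theta u]\le3\sqrt{6/\theta}\;M_a(|R_X|).$$
Integration over $(0,1/2)$ gives $\mathbb E[b(u-\mathbb Eu)]\le6\sqrt3\,M_a(|R_X|)$. Taking the supremum over $b$,
$$\|f\|_{(a)}\le a\,\mathbb E\|f\|+11\,M_a(|R_X|).$$
Finally $d_ju(y)\le\langle z(y),d_jf(y)\rangle$, so $v_j(y)\le|\langle z(y),d_jf(y)\rangle|$. The contraction principle states that $\mathbb E\psi(|\sum_j\varepsilon_jc_j|)$ is non-decreasing in each $|c_j|$ (Ledoux and Talagrand, 1991, Theorem 4.4). With (2.1), it gives $M_a(|R_X|)\le M_a(|\langle z(X),Z_\varepsilon(f)\rangle|)$. ∎

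**Proof of Theorem 2.6.** The upper bound in (a) is Theorem 2.5. For (b), a $1/2$-net of the dual unit ball embeds $\mathbb B$, with distortion at most two, in a maximum norm space of dimension at most $5^p$. Now use (a) and (2.2).

For the lower bounds take $\psi(x)=x$. The case $n=1$, with $x_1$ a unit vector times a fair sign, shows that $\mathcal K\ge1$. The main construction adapts the radial example of Talagrand (1993) to the multiplier, and makes it positive definite so that its dimension can be reduced.

*Step 1: a profile.* Let $N\ge4$ and $k_0:=\lceil\sqrt N\rceil$. Put $\lambda(\tau):=N\Lambda(\tau/N)$, which is concave and satisfies $\lambda(\tau)\ge\tau$. Let $\mu$ be the measure on $[k_0,N]$ with $\mu([\tau,N])=1/\lambda(\tau)$, and define
$$\phi(k):=\int\tau e^{-k/\tau}\mu(d\tau),\qquad\alpha_k:=\phi(k)-\phi(k+1)\ge0.$$
Then $\phi(0)=k_0/\lambda(k_0)+\mathcal I(N/k_0)$, so $\mathcal I(N/k_0)\le\phi(0)\le N$. For $0\le k\le N$, concavity of $\lambda$ gives
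$$-\phi'(k)=\int_0^\infty e^{-r}\mu(\{\tau\ge k/r\})\,dr\le\int_0^\infty\frac{e^{-r}(1\vee r)}{\lambda(k\vee k_0)}\,dr=\frac{1+e^{-1}}{\lambda(k\vee k_0)}.$$
The function $\phi$ is convex, and $|\phi'(k-1)|\le e^{1/2}|\phi'(k)|$ because $k_0\ge2$. Hence
$$\alpha_k,\ \alpha_{k-1}\le3/\lambda(k\vee k_0).\tag{A.8}$$

Let $\xi_1,\dots,\xi_N$ be fair bits. Index $2^N$ coordinates by $y\in\{0,1\}^N$, and put $F_y(\xi):=\phi(\operatorname{dist}(\xi,y))$, using Hamming distance. Take $n=N$ and
$$x_t:=\mathbb E[F\mid\xi_1,\dots,\xi_t]-\mathbb E[F\mid\xi_1,\dots,\xi_{t-1}].$$
The memory is at most $N$, and $S_n=F-\mathbb EF$. Let $J$ be Binomial$(N,1/2)$, so that $\mathbb P(J\ge N/2)\ge1/2$. The coordinate $y=\xi$ gives
$$\|S_n\|\ge\phi(0)-\mathbb E\phi(J)\ge\tfrac12(1-e^{-1/2})\phi(0)\ge\mathcal I(N/k_0)/6.\tag{A.9}$$

*Step 2: the multiplier sum.* Put $\zeta_s:=\eta_s1\{\xi_s\ne\xi_s'\}$. For a given $y$, let $A=\{s:\xi_s\ne y_s\}$ have $k$ elements. Then
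$$\sum_s\eta_s\Delta_{y,s}=\alpha_k\sum_{s=1}^N\zeta_s-(\alpha_k+\alpha_{k-1})\sum_{s\in A}\zeta_s.$$
Let $G_k$ be the sum of the $k$ largest $|\eta_s|$. By (A.8),
$$\Big\|\sum_s\eta_s\Delta_s\Big\|\le\frac{3|\sum_s\zeta_s|}{\lambda(k_0)}+6\max_{k_0\le k\le N}\frac{G_k}{\lambda(k)}.\tag{A.10}$$

Recall that $|\eta_s|=Q(W_s)$. Set $u_0:=k_0/N$ and $G^*:=\sum_sQ(W_s)1\{W_s\le u_0\}$, so that $\mathbb EG^*=\lambda(k_0)$. The variables $\zeta_s1\{W_s>u_0\}$ are independent, symmetric and bounded by $Q(u_0)$. Since $\sqrt N\,Q(u_0)\le k_0Q(u_0)\le\lambda(k_0)$, we obtain $\mathbb E|\sum_s\zeta_s|\le2\lambda(k_0)$.

For the second term in (A.10), let
$$\Gamma:=\sup_{u_0\le u\le1}\frac{\#\{s:W_s\le u\}}{Nu}\ge1.$$
The ratio is a reverse martingale in $u$, with mean one and variance at most $1/k_0$. Doob's $\mathcal L_2$ inequality gives $\mathbb E\Gamma\le3$. The $i$th smallest of the numbers $W_s\vee u_0$ is at least $i/(\Gamma N)$. Therefore
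$$G_k\le G^*+\sum_{i\le k}Q\Big(\frac i{\Gamma N}\Big)\le G^*+\Gamma N\Lambda\Big(\frac k{\Gamma N}\Big)\le G^*+\Gamma\lambda(k).$$
So the maximum in (A.10) has expectation at most $4$, and
$$\mathbb E\Big\|\sum_s\eta_s\Delta_s\Big\|\le30.\tag{A.11}$$

Since $N\le4(N/k_0)^2$, (2.2) gives $\mathcal I(N)\le\ln4+2\mathcal I(N/k_0)$. Combining this with (A.9), (A.11) and $\mathcal K\ge1$, we find
$$\mathcal K(\eta,m,\mathbb B_p)\ge c(1+\mathcal I(N))\quad\text{whenever }4\le N\le m\text{ and }2^N\le p.\tag{A.12}$$

*Step 3: reducing the dimension.* We use Maurey's sampling argument. Write $F_y(\xi)=\kappa(\xi\oplus y)$. The function $\kappa$ is a positive mixture of the functions
$$x\mapsto\prod_s\Big[\frac{1+e^{-1/\tau}}2+\frac{1-e^{-1/\tau}}2(-1)^{x_s}\Big].$$
Thus its coefficients on the characters $x\mapsto(-1)^{\sum_{s\in A}x_s}$ are non-negative, and they sum to $\phi(0)\le N$.

Draw $2N^5$ characters independently, with probabilities proportional to these coefficients. Let $\tilde\kappa$ be $\phi(0)$ times their average. By Hoeffding's inequality,
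$$\mathbb P\big(\max_x|\tilde\kappa(x)-\kappa(x)|>1/N\big)\le2^{N+1}e^{-N}<1.$$
Fix a draw with error at most $1/N$, and put $\tilde F_y(\xi):=\tilde\kappa(\xi\oplus y)$. As a function of $y$, $\tilde F(\xi)$ lies in the span of the sampled characters. With the maximum norm over $y$, this span is a normed space of dimension at most $2N^5$.

Passing from $F$ to $\tilde F$ lowers the bound (A.9) by at most $2/N$, and raises the bound (A.11) by at most $2$. Hence
$$\sup_{\dim\mathbb B=p}\mathcal K(\eta,m,\mathbb B)\ge c(1+\mathcal I(N))\quad\text{whenever }4\le N\le m\text{ and }2N^5\le p.\tag{A.13}$$

*Step 4.* Choose the largest admissible $N$. In (A.12) it satisfies $m\wedge(1+\ln p)\le CN$, and in (A.13) it satisfies $m\wedge p\le CN^5$. Both lower bounds now follow from (2.2). If no $N\ge4$ is admissible, the argument of $\mathcal I$ in the theorem is bounded by an absolute constant, and $\mathcal K\ge1$ suffices. ∎

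**Proof of Theorem 3.1.** Apply Lemma 2.3 to $f-\mathbb Ef$, with functionals of the form $A\mapsto u^\top Av$ for unit vectors $u,v$. They satisfy $\sum_j\langle z,d_jf\rangle^2\le\mathcal V(\{d_jf\})^2$. Khintchine's inequality states that $\|\sum_j\varepsilon_jc_j\|_q\le\sqrt q\,|c|$. Using (2.1), and Lemma 2.2 with $\delta=1/2$, we get
$$\big(\mathbb E\|f-\mathbb Ef\|^q\big)^{1/q}\le\big(2\sqrt{2\ln(2p)}+11\sqrt q\big)\big\|\mathcal V(\{d_jf(X)\})\big\|_q.$$
Now use (2.5). The passage to infinitely many innovations is the same as in Section 2.2, because $\mathcal V$ is a norm that does not decrease when terms are added. ∎

**Proof of Corollary 3.3.** By continuity and monotone convergence, it suffices to treat a finite subset of $\Theta$ containing $0$. Apply Theorem 2.5.c with $\eta=\varepsilon\mathcal E^2/2$, and split $\Delta_s$ by lag. The left side is then at most
$$\frac\pi n\sum_{k\ge0}\mathbb E\sup_\beta\Big|\sum_{t=1}^n\eta_{t-k}\big[\rho(\beta^\top z_t)-\rho(\beta^\top z_t^{(t-k)})\big]\Big|.$$

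Fix $k$, and put $v_t:=z_t-z_t^{(t-k)}$ and $r_t:=\max_i|v_{i,t}|$. The bracket equals $\Phi(\beta^\top z_t,\beta^\top v_t)$, where $\Phi(a,b):=\rho(a)-\rho(a-b)$. On the strip $|b|\le Rr_t$,
$$|\Phi(a,b)-\Phi(\tilde a,\tilde b)|^2\le2R^2r_t^2(a-\tilde a)^2+2(b-\tilde b)^2.$$

Condition on everything except the signs of the multipliers. The process is symmetric and vanishes at $\beta=0$, so dropping the absolute value costs a factor $2$. Replacing the signs by standard Gaussians costs $\sqrt{\pi/2}$. By the Sudakov–Fernique inequality, the expected supremum of a centered Gaussian process is at most that of one with larger increment variances. We may therefore pass to the linear process
$$\sqrt2\,\beta^\top\sum_t|\eta_{t-k}|\,(\gamma_tRr_tz_t+\gamma_t'v_t),$$
where $\gamma_t,\gamma_t'$ are independent standard Gaussians. Each coordinate of the vector sum has variance at most $(1+R^2)\sum_t\eta_{t-k}^2r_t^2$. The conditional expected supremum is thus at most
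$$CR(1+R)\sqrt{\ln(2p)}\Big(\sum_t\eta_{t-k}^2r_t^2\Big)^{1/2}.$$
The last factor has expectation at most $\sqrt{6n}\,\omega(k)$. Summing over $k$ completes the proof. ∎
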